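\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Am}{\mathcal A^{\mathrm e}_m}

\title{A Short Proof of the Drift--Variant Characterization\\ of Almost Sure Reachability for Weak Feller SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kordabad, Majumdar and Soudjani that characterizes almost sure reachability by a \emph{drift} function and a \emph{variant} function. The setting is theirs: a well-posed, weak Feller stochastic differential equation (SDE) with locally bounded coefficients, and an open precompact target. We first show, on a linear system, that the sufficiency half is false as originally stated. We prove it in the form given in the authors' revision, and also under a second correction that keeps the original variant condition. We then prove necessity with one pair of certificates that meets all these conditions at once. Outside the target, the variant is one minus a discounted occupation integral. The drift is a series of probabilities that one random clock rings before another, and it is continuous. The construction needs no layering of the state space and no regularity of hitting probabilities.
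\end{abstract}

\section{Introduction}

A target set is almost surely reachable if a stochastic system enters it with probability one from every initial state. Kordabad, Majumdar and Soudjani~\cite{KMS} proposed to characterize this property for SDEs by two functions. The drift prevents escape to infinity, and the variant measures progress toward the target. Their main result, Theorems~1 and~2 of~\cite{KMS}, states that the existence of such a pair is sufficient and necessary.

The sufficiency statement of~\cite{KMS} cannot be proved as written, because it has a counterexample. In a revision~\cite{KMSrev}, the authors changed the variant condition. Progress is now required from a larger set of states, but it may occur at any moment of a time window. We prove the revised theorem in full, together with the original necessity statement, which asks for progress at a fixed time.

\medskip\noindent\textbf{Related works.}
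Pairs of a supermartingale and a variant come from the termination analysis of probabilistic programs~\cite{MMKK,MS}. They have been studied for discrete-time processes on general state spaces in~\cite{MSS,LMSS}. The certificates of~\cite{KMMS} apply to SDEs through an auxiliary sampled chain, and so do not give an inequality for the generator.

In~\cite{KMS}, sufficiency is reduced to a non-evanescence theorem of~\cite{MT3} and to the discrete-time argument of~\cite{MSS}. The drift is built from hitting probabilities, using semicontinuity of hitting-time distributions, a resolvent identity from~\cite{DMT} for a sequence of stopped processes, and a two-stage choice of a subsequence. The variant is the index of a family of layers, which is shown to cover the state space by an induction against a second family. According to the main text of~\cite{KMSrev}, on which our comparison with the revision is based, the drift obtained there is in general only Borel, and the construction of the variant depends on the time window.

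Several of our ingredients are classical. Summing bounded superharmonic functions to get one that tends to infinity goes back to Mertens, Samuel-Cahn and Zamir~\cite{MSZ}; see also~\cite[Theorem~9.4.2]{MTbook} and~\cite{KMS}. Our clocks are the resolvents with state-dependent rates of Neveu~\cite{Neveu} and of Meyn and Tweedie~\cite{MTres}. The occupation bound in the sufficiency proof is a standard transience estimate for Markov chains (cf.~\cite[Ch.~8]{MTbook}), and the use of the section theorem is taken from~\cite{KMSrev}.

\medskip\noindent\textbf{Contributions.}
For well-posed SDEs and open precompact targets, we obtain the following.

i) We disprove the original sufficiency statement. We prove the revised one by an occupation bound and Markov's inequality. We also show that the original variant condition suffices if the generator of the drift is non-positive everywhere outside the target.

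ii) For weak Feller SDEs with locally bounded coefficients and an almost surely reachable target, we give the variant by a formula and verify it by one inequality. This replaces the layers and their induction.

iii) Under the same hypotheses, we construct a continuous drift. Its summands are continuous from the outset and have an explicit generator on the whole state space, so they require no truncation or smoothing.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:ex} presents the counterexample, and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the certificates and both proofs. Section~\ref{sec:rev} returns to the example, and Section~\ref{sec:con} concludes.

\medskip\noindent\textbf{Notation.}
Topological notions are relative to the state space $X$ unless stated otherwise. The closure of $S$ is $\overline S$ and its indicator is $\one_S$. The bounded continuous functions form $C_b(X)$, and the non-negative ones form $C_b^+(X)$. We abbreviate $\{x\in X:V(x)\le r\}$ to $\{V\le r\}$.

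\section{Example: A Variant Decreases Without Progress}\label{sec:ex}

On $\R^2$, consider the linear system
\begin{equation*}
\mathrm dx_1=-x_1\dd t+\mathrm dW,\qquad \mathrm dx_2=-x_2\dd t,
\end{equation*}
and let $G$ be the open unit disc centered at $(0,2)$. A trajectory from the origin stays on the line $x_2=0$ and never enters $G$.

The generator of $V(x):=\|x\|^2$ is $1-2\|x\|^2$, which is at most the indicator of the closed unit disc at the origin. Put $U(x):=e^{x_1}$ outside $G$ and $U:=0$ on $G$. Then $\{U\le0\}=G$, and $U\le e^{\sqrt r}$ on $\{V\le r\}$.

Let $V(x)\le r$ and $x\notin G$. We have $x_1(1)=e^{-1}x_1+\xi$, where $\xi$ is a non-degenerate Gaussian variable whose law does not depend on $x$. If $\xi\le-2\sqrt r-1$, then $x_1(1)\le-\sqrt r-1$. Hence
\begin{equation*}
\PP_x\Big(U(x(1))-U(x)\le-(1-e^{-1})e^{-\sqrt r}\Big)\ \ge\ \PP\big(\xi\le-2\sqrt r-1\big)>0 .
\end{equation*}
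Thus $V$ and $U$ satisfy the conditions \textbf{V1} and \textbf{V2} of~\cite{KMS}, recalled in Section~\ref{sec:main}. The coefficients are Lipschitz, so all standing assumptions hold as well. Theorem~1 of~\cite{KMS} is therefore false as stated.

\section{Preliminaries and Background}\label{sec:pre}

Let $X\subseteq\R^n$ be locally compact, and consider the SDE
\begin{equation}\label{eq:sde}
\mathrm dx(t)=f(x(t))\dd t+g(x(t))\dd W(t),
\end{equation}
where $W$ is a standard Brownian motion.

\begin{assumption}[Well-Posedness]\label{as:wp}
From each $x\in X$, the SDE~\eqref{eq:sde} has an $X$-valued solution on $[0,\infty)$. These solutions form a time-homogeneous strong Markov family $(\PP_x)_{x\in X}$ with continuous paths, for a filtration $(\mathcal F_t)$ satisfying the usual conditions.
\end{assumption}

\begin{assumption}[Local Boundedness]\label{as:lb}
The coefficients $f,g$ are Borel and bounded on compact sets.
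\end{assumption}

\begin{assumption}[Weak Feller Property]\label{as:wf}
For $b\in C_b(X)$ and $t\ge0$, the function $P_tb(x):=\E_x[b(x(t))]$ is continuous.
\end{assumption}

These are the hypotheses of~\cite{KMS,KMSrev}. Assumption~\ref{as:wp} is used implicitly in~\cite{KMS} and is stated in~\cite{KMSrev}, where $X=\R^n$.

For a Borel set $S$, let $\sigma_S:=\inf\{t\ge0:x(t)\in S\}$. The set is \emph{almost surely reachable} if $\PP_x(\sigma_S<\infty)=1$ for all $x$. Fix open precompact sets $O_m\uparrow X$, and put $T^m:=\sigma_{X\setminus O_m}$. By path continuity, $T^m\uparrow\infty$.

\begin{definition}[Truncated Extended Generator]
For Borel functions $B,\psi:X\to\R$, we write $\Am B=\psi$ if
\begin{equation}\label{eq:mart}
B(x(t))-B(x(0))-\int_0^t\psi(x(s))\dd s,
\end{equation}
stopped at $T^m$, is a well-defined right-continuous martingale under every $\PP_x$. We write $\mathcal A^{\mathrm e}B=\psi$ if this holds without stopping.
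\end{definition}

Besides It\^o's formula and optional stopping, we use three textbook theorems.

\smallskip\noindent\emph{Dini's theorem.} Continuous functions on a compact space that decrease pointwise to $0$ converge uniformly.

\smallskip\noindent\emph{Mazur's lemma}~\cite[Theorem~3.13]{Rudin}. If a uniformly bounded sequence of continuous functions on a compact metric space tends to $0$ pointwise, and hence weakly, then it has finite convex combinations of arbitrarily small supremum norm.

\smallskip\noindent\emph{The section theorem}~\cite[Theorem~IV.84]{DM}, in the following special case. If $S$ is Borel and $\PP_x(\sigma_S<h)\ge\epsilon>0$, then some stopping time $\tau$ satisfies $\PP_x(\tau<h,\ x(\tau)\in S)\ge\epsilon/2$.

\section{Continuous-Time Reachability Certificates}\label{sec:main}

We first recall the conditions of~\cite{KMS} and the revised variant condition of~\cite{KMSrev}. All certificates are Borel functions.

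\medskip\noindent\textbf{V1: Drift certificate.}
The function $V:X\to\R_{\ge0}$ is norm-like, meaning that its sublevel sets are precompact. There are a compact set $C$ and a constant $d>0$ such that
\begin{equation}\label{eq:V1}
\Am V\le d\,\one_C\quad\text{on }O_m,\qquad\text{for every }m.
\end{equation}

\noindent\textbf{V2: Variant certificate.}
The function $U:X\to\R$ admits, for each $r>0$, numbers $H\in\R$, $\delta,h>0$ and $\epsilon\in(0,1]$, depending on $r$, such that:
\begin{itemize}
\item[(i)] $U\le H$ on $\{V\le r\}$;
\item[(ii)] whenever $V(x)\le r$ and $U(x)>0$,
\begin{equation}\label{eq:V2}
\PP_x\big(U(x(h))-U(x)\le-\delta\big)\ge\epsilon .
\end{equation}
\end{itemize}

\noindent\textbf{V2$'$: Revised variant certificate.}
This is \textbf{V2} with $H\ge0$ and with (ii) replaced by:
\begin{itemize}
\item[(ii$'$)] whenever $0<U(x)\le H$, the set $L_x:=\{U\le\max(U(x)-\delta,0)\}$ satisfies $\PP_x(\sigma_{L_x}<h)\ge\epsilon$.
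\end{itemize}

The revision also requires $V$ to be bounded on $C$. Case (a) below is thus the sufficiency theorem of~\cite{KMSrev}. Case (b) keeps the original variant condition, and its proof is the usual one for termination rules~\cite{MMKK,MS}.

\begin{theorem}[Sufficiency]\label{thm:suff}
Let Assumption~\ref{as:wp} hold and let $G$ be open. Suppose that $V$ satisfies \textbf{V1} and that $\{U\le0\}\subseteq G$. Then $G$ is almost surely reachable in each of the following cases:
\begin{itemize}
\item[(a)] $U$ satisfies \textbf{V2$'$}, and $V$ is bounded on $C$;
\item[(b)] $U$ satisfies \textbf{V2}, and \eqref{eq:V1} holds with $\one_G$ in place of $\one_C$.
\end{itemize}
\end{theorem}

\begin{proof}
For a bounded stopping time $\theta$, optional stopping in~\eqref{eq:mart} and Fatou's lemma as $m\to\infty$ give
\begin{equation}\label{eq:dynkin}
\E_x[V(x(\theta))]\le V(x)+d\,\E_x\int_0^\theta\one_C(x(s))\dd s .
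\end{equation}
Given $r>0$, take the corresponding $H,\delta,h,\epsilon$ and an integer $k\ge1$ with $k\delta\ge H$.

(a) We claim that $U(y)\le\min(j\delta,H)$ implies $\PP_y(\sigma_G\le jh)\ge(\epsilon/2)^j$. This is clear if $U(y)\le0$, which covers $j=0$. Otherwise $L_y\subseteq\{U\le\min((j-1)\delta,H)\}$. By the section theorem, the process lies in $L_y$ at a stopping time before $h$ with probability at least $\epsilon/2$. The claim follows by induction and the strong Markov property.

Taking $j=k$, we find for $S=\{V\le r\}$ constants $t_0,c>0$ with
\begin{equation}\label{eq:access}
\PP_y(\sigma_G\le t_0)\ge c\qquad\text{for all }y\in S.
\end{equation}
The Markov property at time $t$ turns this into the occupation bound
\begin{equation}\label{eq:occ}
\int_0^\infty\PP_x\big(t<\sigma_G,\ x(t)\in S\big)\dd t\le\frac1c\int_0^\infty\PP_x(t<\sigma_G\le t+t_0)\dd t\le\frac{t_0}c .
\end{equation}
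Such a bound also holds for $S=C$, which lies in a sublevel set. So \eqref{eq:dynkin} shows that $M:=\sup_t\E_x[V(x(t\wedge\sigma_G))]$ is finite. By Markov's inequality, for all $t$ and $r$,
\begin{equation*}
\PP_x(\sigma_G=\infty)\le\PP_x\big(t<\sigma_G,\ V(x(t))\le r\big)+M/r .
\end{equation*}
By~\eqref{eq:occ}, the first term on the right has infimum $0$ over $t$. Now let $r\to\infty$.

(b) Let $\tau$ be the first of the times $0,h,2h,\dots$ at which the process is outside $\{V\le r,\ U>0\}$. The sampled process cannot remain in this set through $k$ consecutive decreases of $U$ by $\delta$. Hence $\PP_x(\tau>jkh)\le(1-\epsilon^k)^j$, and $\tau<\infty$ almost surely. On $\{\sigma_G=\infty\}$ we must have $V(x(\tau))>r$. Apply~\eqref{eq:dynkin} with $G$ in place of $C$ and $\theta=t\wedge\tau\wedge\sigma_G$. The integral vanishes, so $r\,\PP_x(\sigma_G=\infty,\ \tau\le t)\le V(x)$. Let $t\to\infty$ and then $r\to\infty$.
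\end{proof}

Necessity rests on one lemma. For $a,b\in C_b^+(X)$, put
\begin{equation*}
I_t(a):=\int_0^ta(x(s))\dd s,\qquad Q(a,b)(x):=\E_x\int_0^\infty a(x(t))\,e^{-I_t(a+b)}\dd t\ \in[0,1].
\end{equation*}
If two clocks ring at the rates $a(x(t))$ and $b(x(t))$, then $Q(a,b)$ is the probability that the first rings before the second.

\begin{lemma}[Two Clocks]\label{lem:clock}
Under Assumptions~\ref{as:wp} and~\ref{as:wf}, the function $v:=Q(a,b)$ is lower semicontinuous. If $I_\infty(b)=\infty$ almost surely from every state, then $v=1-Q(b,a)$, the function $v$ is continuous, and
\begin{equation}\label{eq:gen}
\mathcal A^{\mathrm e}v=b\,v-a\,(1-v).
\end{equation}
\end{lemma}

\begin{proof}
For $b_i\in C_b(X)$ and $t_1\le\dots\le t_k$, the function $\E_x\prod_ib_i(x(t_i))=P_{t_1}(b_1P_{t_2-t_1}(b_2\cdots))(x)$ is continuous. Writing $I_t(a+b)^k$ as an integral over $[0,t]^k$, we see by dominated convergence that $\E_x[a(x(t))I_t(a+b)^k]$ is continuous in $x$. So is $\E_x[a(x(t))e^{-I_t(a+b)}]$, because the exponential series converges uniformly for fixed $t$. By Fatou's lemma, its integral over $t$ is lower semicontinuous.

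If $I_\infty(b)=\infty$, then $Q(a,b)+Q(b,a)=\E_x[1-e^{-I_\infty(a+b)}]=1$. Both terms are lower semicontinuous, so both are continuous. Finally, the process
\begin{equation*}
Z_t:=e^{I_t(a+b)}\int_t^\infty a(x(s))\,e^{-I_s(a+b)}\dd s\ \in[0,1]
\end{equation*}
satisfies $\E_x[Z_t\mid\mathcal F_t]=v(x(t))$ and, along each path, $\dot Z_t=b(x(t))Z_t-a(x(t))(1-Z_t)$. Integrating this equation over $[s,t]$ and conditioning on $\mathcal F_s$ gives~\eqref{eq:gen}.
\end{proof}

The next theorem contains the necessity theorems of both~\cite{KMS} and~\cite{KMSrev}.

\begin{theorem}[Necessity]\label{thm:nec}
Let Assumptions~\ref{as:wp}--\ref{as:wf} hold, and let $G$ be open, precompact and almost surely reachable. Then there exist
\begin{itemize}
\item a continuous function $V$ that satisfies \textbf{V1} with $C=\overline G$, and for which \eqref{eq:V1} even holds with $\one_G$ in place of $\one_C$;
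\item a function $U:X\to[0,1]$ with $\{U\le0\}=G$ that satisfies both \textbf{V2} and \textbf{V2$'$}.
\end{itemize}
\end{theorem}

\begin{proof}
We place one clock in the target and show that it rings almost surely. The drift comes from racing it against fast clocks placed far away. The variant comes from discounting its rate.

Write $G=X\cap\widehat G$ with $\widehat G$ open in $\R^n$. A rapidly convergent sum of bump functions gives a $C^2$ function $\varphi:\R^n\to[0,1]$ that is positive exactly on $\widehat G$, and whose first two derivatives are bounded and vanish outside $\widehat G$. As $f$ and $g$ are bounded on $G$, It\^o's formula gives a constant $\ell\ge1$ with
\begin{equation}\label{eq:ito}
P_t\varphi(x)\le\ell t\qquad\text{for all }x\in X\setminus G,\ t\ge0 .
\end{equation}
Paths are continuous and reach the open set $G$, so $I_\infty(\varphi)>0$ almost surely from every state. Fix also a continuous $\rho:X\to\R_{\ge0}$ with compact sublevel sets and $\rho\le1$ on $G$. Such a function exists because $X$ is locally compact and $\sigma$-compact; for $X=\R^n$, take a multiple of the norm.

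\smallskip\noindent\emph{Step 1: $I_\infty(\varphi)=\infty$ almost surely.}
The function $Q(\varphi,0)(y)=1-\E_y[e^{-I_\infty(\varphi)}]$ is positive and lower semicontinuous, so it is at least some $c>0$ on $\overline G$. By the Markov property, the process almost surely visits $\overline G$ at or after any given time $t$. The strong Markov property at the first such visit yields
\begin{equation*}
\E_x[e^{-I_\infty(\varphi)}]\le(1-c)\,\E_x[e^{-I_t(\varphi)}].
\end{equation*}
Letting $t\to\infty$ gives $\E_x[e^{-I_\infty(\varphi)}]=0$. All of Lemma~\ref{lem:clock} therefore applies with $b=\varphi$.

\smallskip\noindent\emph{Step 2: The summands.}
For integers $j\ge1$, put $\chi_j:=\min(1,(\rho-j)^+)$. For $\lambda>0$, the lemma gives
\begin{equation}\label{eq:race}
1-Q(\lambda\chi_j,\varphi)(x)=\E_x\int_0^\infty e^{-\lambda I_t(\chi_j)}\,\varphi(x(t))\,e^{-I_t(\varphi)}\dd t,
\end{equation}
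where $\varphi(x(t))e^{-I_t(\varphi)}\dd t$ has total mass one by Step~1. If $\rho(x)=j+1$, then $I_t(\chi_j)>0$ for all $t>0$, so \eqref{eq:race} decreases to $0$ as $\lambda\to\infty$. By Dini's theorem, we can choose $\lambda_j$ such that
\begin{equation*}
v_j:=Q(\lambda_j\chi_j,\varphi)\ge\tfrac12\qquad\text{on }\{\rho=j+1\}.
\end{equation*}
This bound extends to $\{\rho>j+1\}$. Indeed, a path from there first meets $\{\rho=j+1\}$ at a finite time $\tau$ on its way to $G$. Until then $\varphi=0$, so \eqref{eq:gen} and optional stopping give $v_j(x)\ge\E_x[v_j(x(\tau))]\ge\frac12$.

Moreover, $v_j\to0$ pointwise. This follows from~\eqref{eq:race} by dominated convergence, since for each path and each $t$ we have $I_t(\chi_j)=0$ for all large $j$.

\smallskip\noindent\emph{Step 3: The drift.}
For each $i\ge1$, Mazur's lemma gives a finite convex combination $w_i$ of the $v_j$ with $j\ge i$ such that $w_i\le2^{-i}$ on $\{\rho\le i\}$. Define
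\begin{equation*}
V:=\sum_{i\ge1}w_i .
\end{equation*}
The series converges uniformly on compact sets, so $V$ is continuous. Each $w_i$ is non-negative and is at least $\frac12$ outside a compact set, so $V$ is norm-like.

By~\eqref{eq:gen}, $\mathcal A^{\mathrm e}w_i=\varphi w_i-q_i$, where $q_i\in C_b^+(X)$ vanishes on $\{\rho\le i\}$. The series of generators therefore also converges uniformly on $\overline{O_m}$. Summing the martingales~\eqref{eq:mart} stopped at $T^m$, we obtain
\begin{equation*}
\Am V=\varphi V-\sum_{i\ge1}q_i\ \le\ \varphi V\ \le\ d\,\one_G,\qquad d:=1+\max_{\overline G}V .
\end{equation*}

\smallskip\noindent\emph{Step 4: The variant.}
Define
\begin{equation*}
u:=\int_0^\infty e^{-t}P_t\varphi\dd t,\qquad U:=(1-u)\,\one_{X\setminus G}.
\end{equation*}
The function $u\le1$ is continuous by Assumption~\ref{as:wf}, and positive because $I_\infty(\varphi)>0$. By~\eqref{eq:ito}, $u<1$ outside $G$, so $\{U\le0\}=G$. Given $r$, choose $\kappa\in(0,1]$ with $u\ge\kappa$ on the compact set $\{V\le r\}$, and put
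\begin{equation*}
H:=1-\kappa,\qquad h:=\frac{\kappa}{2\ell},\qquad\delta:=\epsilon:=\frac{\kappa^2}{8\ell}.
\end{equation*}
Then (i) holds. If $0<U(x)\le H$, then $x\notin G$ and $u(x)\ge\kappa$. Using~\eqref{eq:ito} and $1+h\le e^h\le2$,
\begin{equation*}
P_hu(x)=e^h\Big(u(x)-\int_0^he^{-t}P_t\varphi(x)\dd t\Big)\ \ge\ u(x)+\kappa h-\ell h^2=u(x)+2\delta .
\end{equation*}
Since $U\le1-u$ with equality at $x$, the decrease $D:=U(x)-U(x(h))$ has mean at least $2\delta$. Since $D\le1$, its mean is at most $\delta+\PP_x(D\ge\delta)$. Thus \eqref{eq:V2} holds whenever $0<U(x)\le H$. This gives (ii), and it gives (ii$'$) with the window $2h$.
\end{proof}

\begin{remark}[Conventions for the truncation]
We stop the process at $T^m$, as do~\cite{KMSrev} and the necessity proof of~\cite{KMS}. In~\cite{KMSrev}, the relation $\Am V=\psi$ is defined by Dynkin's formula at bounded stopping times, with $\psi$ bounded on $O_m$. Our $V$ satisfies this, because $V$ and $\psi$ are continuous. The preliminaries of~\cite{KMS} instead send the process to a fixed state $\Delta_m\notin O_m$ at time $T^m$. For that convention, choose $O_m=\{V<m\}$ and $\Delta_m\in\partial O_m$ (if the boundary is empty, no exit occurs). The jump then leaves $V$ unchanged, and the generator is $\psi\one_{O_m}$. Theorem~\ref{thm:suff} uses the generator only through~\eqref{eq:dynkin}, which holds under each convention.
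\end{remark}

The pair of Theorem~\ref{thm:nec} satisfies both (a) and (b) of Theorem~\ref{thm:suff}. Under Assumptions~\ref{as:wp}--\ref{as:wf}, each of these two sets of conditions therefore characterizes almost sure reachability of an open precompact target.

\section{Example Revisited: The Missing Hypothesis}\label{sec:rev}

In Section~\ref{sec:ex}, the decrement $\delta(r)$ tends to $0$ as $r$ grows, and the path leaves every sublevel set of $V$. The sufficiency argument of~\cite{KMS} fails at its last step, where non-evanescence is taken to imply that the sampled path stays in some sublevel set forever. Both corrections exclude the example. Case (a) does so because $L_x=G$ for $x=(x_1,0)$ with $x_1$ very negative. Case (b) does so because the generator of $V$ is positive near the origin, outside $G$.

In the example, some states cannot reach $G$ at all, and this is the only way in which the original statement can fail. To see this, let Assumptions~\ref{as:wp}--\ref{as:wf} and \textbf{V1} hold, let $G$ be open and precompact, and suppose that $\PP_y(\sigma_G<\infty)>0$ for all $y$. The function $u$ of Step~4 is then continuous and positive, and $\PP_y(\sigma_G\le t_0)\ge u(y)-e^{-t_0}$. So \eqref{eq:access} holds on every precompact set, and the rest of the proof of case (a) shows that $G$ is almost surely reachable.

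\section{Conclusion}\label{sec:con}

For well-posed weak Feller SDEs with locally bounded coefficients and open precompact targets, we proved the drift--variant characterization, with the correction that its sufficiency half requires. Replacing hitting times by clocks gives a continuous drift with an explicit generator, and a resolvent gives a variant that makes progress at a fixed time. The proof does not show that the drift can be taken twice differentiable, which would be useful for numerical synthesis.

\end{document}
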